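# Fourier Interpolation in High Dimension: Learning Sparse Sums of Sinusoids without a Frequency Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In recent years, a series of algorithms has shown that a sum of $k$ sinusoids in one variable can be learned from adversarially corrupted queries, however close its frequencies are. In $d$ variables, however, the known polynomial-time algorithms need separated frequencies. Here we remove this assumption and determine how the dimension affects the problem. Our algorithm fits a cascade of low-rank approximations to the Hankel matrices of the signal at all dyadic resolutions, and it never estimates a frequency. If the labels or the signal are bounded, it reaches additive error $\varepsilon$ on the cube with $\tilde O(k^2d^4/\varepsilon^6)$ queries and polynomial time. It needs no separation or bound on the amplitudes, and its dependence on the bandwidth is polylogarithmic. Thus two-layer sinusoidal networks are agnostically learnable from queries in polynomial time. For an arbitrary signal $f$ and noise $g$, the algorithm achieves error $(1+\varepsilon)\|g\|+\delta\|f\|$, with polylogarithmic dependence on $1/\delta$, at a polynomial cost multiplied by $e^{O(\gamma)}$, where
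$$\gamma=\min\{k,d\}\cdot\ln\ln(16+k/d).$$
We prove that every algorithm with such a guarantee needs $e^{\Omega(\gamma)}$ queries. The exponent, including the double logarithm, is therefore optimal up to a constant factor.

## 1. Introduction

Sums of a few sinusoids are a basic model in spectral estimation and imaging. They are also the functions computed by two-layer networks with a sinusoidal activation. Let $\mathcal F(k,F)$ be the class of functions
$$f(x)=\sum_{j=1}^k c_j\,e^{2\pi \mathrm i\langle\omega_j,x\rangle},\qquad c_j\in\mathbb C,\quad \omega_j\in[-F,F]^d .$$
In *Fourier interpolation*, the learner may query $y=f+g$ at points of $[0,1]^d$, where $g$ is an arbitrary square-integrable function. It must output an efficiently evaluable function $h$ with
$$\|h-f\|\le C\|g\|+\delta\|f\| \tag{1.1}$$
in the $L^2$ norm of the cube. No gap between the frequencies is assumed. They may cluster while their amplitudes grow and cancel, so $f$ can resemble a polynomial of high degree, and its parameters cannot be recovered stably.

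For $d=1$, Chen, Kane, Price and Song [6] gave the first algorithm running in time polynomial in $k$ and $\log(F/\delta)$. Chen and Price [7] connected the problem with active regression. Song et al. [23] reduced the number of queries of efficient algorithms to $\tilde O(k^4)$. Further improvements are due to Cai et al. [4, 5] and Zhang [27]. The best bounds reported in [27] are $\tilde O(k^2)$ queries and $\tilde O(k^5)$ time.

Much less is known in several variables. The algorithm of Huang and Kakade [14] is polynomial in $k$ and $d$, but it needs separated frequencies and small pointwise noise. Jin, Liu and Song [15] allow adversarial $L^2$ noise, but they need a gap and their cost is exponential in $d$. For Gaussian inputs, Diakonikolas et al. [9] agnostically learn multi-index models from queries, at a cost that grows exponentially with the smoothness parameters and the inverse accuracy. Without queries, even one noisy periodic neuron with Gaussian inputs is hard to learn under lattice assumptions [22]. To our knowledge, the following questions have remained open:

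1. Can the gap be removed when $d>1$?
2. Can (1.1) be achieved at a cost polynomial in both $k$ and $d$? If not, what is the true dependence?
3. With bounded labels, as is usual in agnostic learning, is there a polynomial-time algorithm?

This paper answers all three. The gap can be removed in every dimension, with $C=1+\varepsilon$ (Theorem 3.3). The guarantee (1.1) costs a factor $e^{\Theta(\gamma)}$ (Theorem 3.3 and Corollary 4.2). For bounded labels and additive error, this factor disappears (Theorem 3.2).

The starting point is that the Hankel kernel $f(a+s)$ has rank at most $k$, wherever the frequencies lie. We let $a$ range over the cells of a dyadic partition and $s$ over the offsets within a cell. At each resolution, we learn a small space of functions of $a$ from a few sampled rows and columns. There are $d$ times logarithmically many resolutions, so we cannot lose even a constant factor at each. We also cannot sample columns by their leverage scores, since these depend on the unknown frequencies. We resolve the first difficulty with an orthogonality argument, and the second with a sampling density that works for all frequencies at once.

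Several ingredients have precedents. Learning through Hankel rank is classical for noiseless weighted automata [2]. Khoromskij [16] observed that exponential sums have low rank as tensors in the binary digits of their argument. Our algorithm is a randomized, oversampled form of tensor-train cross approximation [21], and the analysis of a single level follows column sampling and CUR approximation [13, 10]. Near-optimal tensor trains of enlarged rank are known when the entire tensor can be read [18], and when copies of a quantum state are given [1]. As in those works, our output is a product of matrices rather than a short sum of sinusoids.

### 1.1 Notations

Every box and every finite set carries its uniform probability measure, and $\|\cdot\|$ is the corresponding $L^2$ norm. The orthogonal projection onto a subspace $V$ is $P_V$. Throughout, $\varepsilon,\delta\in(0,1]$, and $C_0,C_1,\dots$ are absolute constants. The notation $\tilde O$ hides powers of $\log(kd(F+2)/(\varepsilon\delta))$. Running times count exact operations on real numbers, including elementary functions and uniform random draws.

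| Notation | Definition |
|---|---|
| $n$ | number of resolutions |
| $G_i$, $B_i$ | cell corners and offsets at resolution $i$ |
| $\alpha_q$, $\beta_q$ | non-local and local factors of $f$ |
| $\Lambda$ | leverage function of a subspace |
| $V_i$ | learned subspace of $L^2(G_i)$ |
| $N$, $M$ | numbers of sampled columns and rows |
| $\mathrm{err}(h)$ | $(\Vert y-h\Vert^2+\Vert h-f\Vert^2)^{1/2}$ |

## 2. Mathematics of sparse Fourier sums

This section collects the properties of $\mathcal F(k,F)$ on which the algorithm depends.

### 2.1 Hankel matrices at dyadic resolutions

Halve the cube $n=db$ times, cycling through the coordinates. The integer $b$ is fixed in Section 2.2. After $i$ halvings, the cube is tiled by $2^i$ translates $a+B_i$ of a box $B_i$, with corners $a\in G_i$. We identify $a$ with the string $(a_1,\dots,a_i)$ of binary choices that leads to its cell. Writing $x=a+s$ gives
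$$L^2([0,1]^d)=L^2(G_i)\otimes L^2(B_i).$$
Consecutive resolutions are related by
$$L^2(G_i)=L^2(G_{i-1})\otimes L^2(\{0,1\}),\qquad L^2(B_{i-1})=L^2(\{0,1\})\otimes L^2(B_i).\tag{2.1}$$

We view $y(a+s)$ as a matrix with rows $a\in G_i$ and columns $s\in B_i$. Let $E$ be the span of the exponentials in $f$. This space is translation invariant and has dimension at most $k$. Hence, for an orthonormal basis $(\beta_q)$ of $E$ in $L^2(B_i)$,
$$f(a+s)=\sum_{q}\alpha_q(a)\,\beta_q(s),\tag{2.2}$$
with at most $k$ terms. This is the factorization of a Hankel matrix into *non-local* factors $\alpha_q$ and *local* factors $\beta_q$ used in [26, 25]. We suppress their dependence on $i$.

### 2.2 Growth of exponential sums

We use the following inequality of Kós [17]; see also Erdélyi [11]. There is $C_0\ge1$ such that every univariate sum $u$ of at most $k$ exponentials with real frequencies satisfies
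$$\max_{t\in[0,1]}|u(t)|^2\le C_0k^2\|u\|_{L^2[0,1]}^2 .\tag{2.3}$$

**Lemma 2.1 (Derivatives and Translations).** *Let $u$ be such a sum, with frequencies in $[-F,F]$, and let $\tau\in\mathbb R$. In the norm of $L^2[0,1]$,*
$$\|u'\|\le(2\pi F+2C_0k^2)\|u\|,\qquad \|u(\cdot+\tau)\|\le e^{4k\sqrt{C_0|\tau|}}\,\|u\|.$$

*Proof.* See Appendix A. ∎

Derivative bounds of this kind appear in [11], and optimal extrapolation bounds are the subject of [27]. We include a short proof of the form that we need.

Let $b$ be the least integer with $2^b\ge3\sqrt d\,(2\pi F+2C_0k^2)/\delta$. Then
$$n=O\big(d\log(kd(F+2)/\delta)\big),\qquad k\le2^n .$$
Let $\bar f$ be obtained by averaging $f$ over each finest cell. The Poincaré inequality on cubes of side $2^{-b}$, with Lemma 2.1 applied in each coordinate, gives
$$\|f-\bar f\|\le2^{-b}\|\nabla f\|\le\delta\|f\|/3.\tag{2.4}$$

### 2.3 A sampling density for unknown frequencies

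The *leverage function* of a $D$-dimensional space with orthonormal basis $(\phi_c)$ is $\Lambda=\sum_c|\phi_c|^2$. Equivalently, $\Lambda(s)$ is the largest value of $|u(s)|^2$ over unit vectors $u$ of the space. We call $\Lambda/D$ the *leverage density*. The next result shows that one explicit density essentially dominates the leverage function of $E$ for every choice of frequencies.

**Proposition 2.2 (Universal Sampling Density).** *Let $0<\zeta\le1/2$. If $k\le d$, put*
$$\nu\equiv1,\qquad T=C_1^k/\zeta .$$
*If $k>d$, put $\rho=1/\ln(ek/d)$ and*
$$\nu(s)=\prod_{j=1}^d\rho\,\big(2\min\{s_j,1-s_j\}\big)^{\rho-1},\qquad T=k\,\big(C_1\ln(ek/d)\big)^d .$$
*Then $\nu$ is a probability density on $[0,1]^d$. For a sufficiently large $C_1$, the leverage function of any span of at most $k$ exponentials with real frequencies satisfies*
$$\int_{\{\Lambda>T\nu\}}\Lambda\le\zeta .$$

*Proof.* See Appendix B. ∎

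No bound on the frequencies is involved, so the proposition transfers to every box by rescaling the coordinates. In both cases $T\le k\,e^{O(\gamma)}/\zeta$.

### 2.4 Weighted least squares

Let $\phi_1,\dots,\phi_D$ be orthonormal on a probability space, with leverage function $\Lambda$, and let $P$ project onto their span. Given a density $\nu$ and a number $T$, put $\Omega=\{\Lambda\le T\nu\}$. Draw $x_1,\dots,x_M$ independently from $\nu$, and define
$$S(u)_c=\frac1M\sum_{m=1}^M\frac{1_\Omega(x_m)}{\nu(x_m)}\,\overline{\phi_c(x_m)}\,u(x_m),\qquad \Gamma_{cc'}=S(\phi_{c'})_c,\qquad \mathcal Lu=\sum_c\big(\Gamma^\dagger S(u)\big)_c\,\phi_c ,$$
where $\Gamma^\dagger$ is the pseudoinverse. The fit $\mathcal Lu$ is linear in the sampled values of $u$, which may lie in any Hilbert space. Call the sample *stable* if $\Gamma\succeq I/4$.

**Lemma 2.3 (Accuracy of the Fit).** *Suppose that $\int_{\Omega^c}\Lambda\le\zeta\le1/2$. Then the sample is stable except with probability $De^{-M/(16T)}$, and for every fixed $u$,*
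$$\mathbb E\big[1_{\rm stable}\,\|\mathcal Lu-Pu\|^2\big]\le16\,(T/M+\zeta)\,\|u-Pu\|^2 .$$

*Proof.* See Appendix C. ∎

This is the standard analysis [8], with an added truncation. When $\nu$ is the leverage density, we take $T=D$ and $\zeta=0$, and call $\mathcal L$ a *leverage fit*.

## 3. Main Contributions: Interpolation without a Frequency Gap

We first describe the algorithm and reduce its error to a single quantity that measures the quality of the sampled columns. Two bounds on that quantity then give the two main theorems.

### 3.1 The multi-resolution algorithm

**Algorithm 1.** The parameters are $n,N,M$ and a density $\nu$ on the cube.

1. Set $V_0=L^2(G_0)=\mathbb C$.
2. For $i=1,\dots,n$:
   - Set $U_i=V_{i-1}\otimes L^2(\{0,1\})\subseteq L^2(G_i)$.
   - Draw columns $s_1,\dots,s_N$ from $\nu$, rescaled to $B_i$.
   - Independently, draw $M$ rows from the leverage density of $U_i$. Let $\mathcal L_i$ be the resulting leverage fit onto $U_i$.
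   - Query $y$ at the $NM$ crossings, and set $V_i=\operatorname{span}\{\mathcal L_i\,y(\cdot+s_l):1\le l\le N\}$.
3. Output the leverage fit $h$ of $y$ onto $V_n\otimes1$, computed from $M$ fresh points.

Here $V_n\otimes1$ is $V_n$ viewed as a space of functions that are constant on the finest cells. A fit onto the zero space is zero and needs no samples. We always have $\dim V_i\le N$ and $\dim U_i\le2N$, and the number of queries is $O(nNM)$.

Although $G_i$ is exponentially large, every step is efficient. We express an orthonormal basis of $V_i$ in the product basis of $U_i$. By induction, the row vector of basis functions of $V_i$ is
$$\phi^{(i)}(a)=A_1(a_1)A_2(a_2)\cdots A_i(a_i),$$
where the matrices have size at most $N\times N$. The output has the same form, followed by a column vector. It can therefore be evaluated from the binary digits of $x$ in $O(nN^2)$ operations.

To sample from the leverage density of $V_i$, put
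$$W_i=I,\qquad W_{j-1}=\tfrac12\sum_{t\in\{0,1\}}A_j(t)W_jA_j(t)^* .$$
The probability of a prefix $(a_1,\dots,a_j)$ is proportional to $\phi^{(j)}W_j\phi^{(j)*}$, so the bits can be drawn one at a time (compare [3]). A sample for $U_i$ is a sample for $V_{i-1}$ followed by a fair bit. A sample for $V_n\otimes1$ is a sample for $V_n$ plus a uniform offset. For $M\ge N$, the total running time is $O(n^2N^2M)$.

### 3.2 Propagation of the error across resolutions

Fix any $f\in\mathcal F(k,F)$ and put $g=y-f$. At resolution $i$, use the local factors in (2.2) to define
$$y_q=\int_{B_i}y(\cdot+s)\,\overline{\beta_q(s)}\,ds\ \in L^2(G_i).$$
Let $\hat y_q$ be the projection of $y_q$ onto the span of the sampled columns $y(\cdot+s_l)$, and put
$$\theta_i^2=\sum_q\|y_q-\hat y_q\|^2,\qquad\theta^2=\sum_{i=1}^n\theta_i^2 .$$
These quantities are used only in the analysis.

**Proposition 3.1 (Error of the Cascade).** *Let $M=\lceil C_2N(n/\varepsilon^2+\ln N)\rceil$ with $C_2$ sufficiently large. With probability at least $0.97$,*
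$$\mathrm{err}(h)\le(1+\varepsilon/2)\|g\|+6\theta+\delta\|f\| .$$

*Proof.* Let $\Pi_i=P_{V_i}\otimes I$, acting on $L^2(G_i)\otimes L^2(B_i)$, and let $P=\Pi_{n+1}$ project onto $V_n\otimes1$. By (2.1), $\Pi_{i-1}=P_{U_i}\otimes I$. Hence
$$I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_{n+1}=P .$$
The differences $\Delta_i=\Pi_{i-1}-\Pi_i$ are mutually orthogonal projections with sum $I-P$. Put $r_i=\|y-\Pi_iy\|$ and $r=\|y-Py\|$, so that $r_i\le r$. Let $\eta=\varepsilon/10$.

*Step 1: the sampled rows.* Condition on the earlier levels and on the columns of level $i$. Bessel's inequality gives $\sum_q\|(I-P_{U_i})y_q\|^2\le r_{i-1}^2$, and therefore
$$\sum_q\|(I-P_{U_i})\hat y_q\|^2\le(r_{i-1}+\theta_i)^2 .$$
Define
$$X_i=\frac{\sum_q\|\mathcal L_i\hat y_q-P_{U_i}\hat y_q\|^2}{(r_{i-1}+\theta_i)^2}\quad(i\le n),\qquad X_{n+1}=\frac{\|h-Py\|^2}{r^2}.$$
We set $X_i=0$ if its sample is unstable or its denominator vanishes. For a stable sample, a vanishing denominator forces the numerator to vanish almost surely.

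Lemma 2.3 gives $\mathbb EX_i\le32N/M$. It also shows that all $n+1$ samples are stable except with probability $2N(n+1)e^{-M/(32N)}\le0.01$. By Markov's inequality, with probability at least $0.97$ all samples are stable and
$$\sum_{i=1}^{n+1}X_i\le\eta^2 .\tag{3.1}$$
We work on this event from now on.

*Step 2: the discarded components are nearly orthogonal to $f$.* For $i\le n$, write $\Delta_i=R_i\otimes I$ with $R_i=P_{U_i}-P_{V_i}$. By (2.2),
$$\langle\Delta_iy,f\rangle=\sum_q\langle R_iy_q,R_i\alpha_q\rangle,\qquad\|\Delta_if\|^2=\sum_q\|R_i\alpha_q\|^2 .$$
Thus $|\langle\Delta_iy,f\rangle|\le\xi_i\|\Delta_if\|$, where $\xi_i^2=\sum_q\|R_iy_q\|^2$.

The number $\|R_iy_q\|$ is the distance from $P_{U_i}y_q$ to $V_i$. Since $\mathcal L_i$ is linear, $\mathcal L_i\hat y_q\in V_i$. Comparing with this vector gives
$$\xi_i\le\theta_i+\sqrt{X_i}\,(r+\theta).$$
By (3.1), $(\sum_i\xi_i^2)^{1/2}\le2\theta+\eta r$. Moreover,
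$$\sum_i\|\Delta_if\|^2=\|(I-P)f\|^2\le(r+\|g\|)^2 .$$
For the last projection, $\Delta_{n+1}\bar f=0$, so $|\langle\Delta_{n+1}y,f\rangle|\le r\delta_0$ with $\delta_0=\|f-\bar f\|$. The Cauchy–Schwarz inequality now yields
$$|\langle y-Py,f\rangle|\le(2\theta+\eta r+\delta_0)(r+\|g\|).\tag{3.2}$$

*Step 3: a Pythagorean identity.* Put $w^2=r^2+\|Py-f\|^2$. Since $y-Py$ is orthogonal to $Py$,
$$w^2-\|g\|^2=2\operatorname{Re}\langle y-Py,f\rangle .$$
Insert (3.2), use $r\le w$, and divide by $w+\|g\|$ (the resulting bound is trivial if this sum vanishes). We obtain
$$w-\|g\|\le4\theta+2\eta w+2\delta_0 .$$
By (3.1), $\|h-Py\|\le\eta w$. Consequently,
$$\mathrm{err}(h)\le(1+\sqrt2\,\eta)\,w\le\frac{1+\sqrt2\,\eta}{1-2\eta}\,\big(\|g\|+4\theta+2\delta_0\big).$$
The fraction is at most $1+\varepsilon/2\le3/2$, and (2.4) completes the proof. ∎

**Remark 1.** The proof does not need each level to discard little of $y$ or of $f$. It needs the two discarded parts to be nearly uncorrelated. This is why the noise is paid for once, rather than once per resolution.

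### 3.3 Bounded labels: learning in polynomial time

**Theorem 3.2 (Agnostic Learning in Polynomial Time).** *Suppose that $|y|\le1$. Run Algorithm 1 with $\nu\equiv1$, $N=\lceil720\,kn/\varepsilon^2\rceil$, and $M$ as in Proposition 3.1. It makes $O(k^2n^4/\varepsilon^6)$ queries and runs in time $O(k^3n^6/\varepsilon^8)$. For each $f\in\mathcal F(k,F)$, with probability at least $0.9$,*
$$\big(\|y-h\|^2+\|h-f\|^2\big)^{1/2}\le(1+\varepsilon)\|y-f\|+\varepsilon+\delta\|f\| .$$

*Proof.* The vector $N^{-1}\sum_l y(\cdot+s_l)\overline{\beta_q(s_l)}$ lies in the span of the sampled columns and has mean $y_q$. Its variance is at most
$$\frac1N\int_{B_i}\|y(\cdot+s)\|^2\,|\beta_q(s)|^2\,ds\le\frac1N .$$
Hence $\mathbb E\theta^2\le nk/N$. With probability at least $0.95$, we have $\theta^2\le20nk/N\le\varepsilon^2/36$. Now apply Proposition 3.1. The costs follow because $\ln N=O(n/\varepsilon^2)$, so that $M=O(Nn/\varepsilon^2)$. ∎

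Take $\delta=\varepsilon$. Since $0\in\mathcal F(k,F)$, only competitors with $\|y-f\|\le1$, and hence $\|f\|\le2$, matter. Applying the theorem to a near-minimizer gives
$$\|y-h\|\le\inf_{f\in\mathcal F(k,F)}\|y-f\|+5\varepsilon$$
from $\tilde O(k^2d^4/\varepsilon^6)$ queries.

**Remark 2 (Bounded signal, unbounded noise).** Suppose instead that $|f|\le1$ on the cube and that $g$ is arbitrary. Projecting each answer onto the unit disc does not increase $|y-f|$. The theorem then gives $\|h-f\|\le(1+\varepsilon)\|g\|+2\varepsilon$ at the same cost. The amplitudes $c_j$ may still be arbitrarily large.

### 3.4 Arbitrary signals: relative error

**Theorem 3.3 (Fourier Interpolation in Every Dimension).** *Let $y=f+g$, with $f\in\mathcal F(k,F)$ and $g\in L^2$. Put $\zeta=10^{-6}\varepsilon^2/n$, and take $\nu,T$ from Proposition 2.2. Run Algorithm 1 with $N=\lceil T/\zeta\rceil$ and $M$ as in Proposition 3.1. With probability at least $0.9$,*
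$$\big(\|y-h\|^2+\|h-f\|^2\big)^{1/2}\le(1+\varepsilon)\|g\|+\delta\|f\| .$$
*The algorithm makes $O(T^2n^4/\varepsilon^6)$ queries and runs in time $O(T^3n^6/\varepsilon^8)$. Both are at most*
$$e^{O(\gamma)}\cdot\mathrm{poly}\big(k,\ d,\ 1/\varepsilon,\ \log((F+2)/\delta)\big).$$

*Proof.* At resolution $i$, apply Lemma 2.3 on $B_i$ to the orthonormal system $(\beta_q)$, the $N$ sampled columns, and the vector-valued function $u(s)=y(\cdot+s)$. Proposition 2.2 verifies the hypothesis.

The projection of $u$ has coefficients $y_q$. By (2.2), its residual has norm at most $\|g\|$. The coefficients of the fit are linear combinations of the sampled columns, so they are no closer to $y_q$ than $\hat y_q$ is. The algorithm does not need to compute this fit. It follows that
$$\mathbb E[1_{\rm stable}\,\theta_i^2]\le16(T/N+\zeta)\|g\|^2\le32\,\zeta\|g\|^2 .$$
All $n$ column samples are stable except with probability $nk\,e^{-1/(16\zeta)}\le0.01$, where we use $k\le2^n$. By Markov's inequality, with probability at least $0.95$,
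$$\theta^2\le800\,n\zeta\|g\|^2\le\varepsilon^2\|g\|^2/144 .$$
Proposition 3.1 gives the error bound. In both cases of Proposition 2.2 we have $\ln N=O(n/\varepsilon^2)$, which gives the costs. ∎

**Remark 3.** For fixed $d$ and $\varepsilon$, the cost is $\tilde O(k^2)$ queries and $\tilde O(k^3)$ time. In arbitrary dimension, it is polynomial whenever $k=O(\log d)$. The algorithm needs no knowledge of $\|f\|$ or $\|g\|$.

## 4. Limits of Interpolation in High Dimension

We now show that the factor $e^{O(\gamma)}$ cannot be avoided. A sparse sum can concentrate near a corner of the cube, with a separately chosen scale in each coordinate. About $\log(k/d)$ scales are available per coordinate, and a very small amount of noise erases the signal everywhere else.

**Theorem 4.1 (Query Lower Bound).** *Let $1\le m\le d$ and $J\ge16$ be integers with $k>m\,2^{38J}$, and let $F>0$. Consider a randomized adaptive algorithm with unrestricted running time and output. Suppose that it achieves $\|h-f\|\le\|f\|/2$ with probability at least $1/2$ whenever $f\in\mathcal F(k,F)$, $\|g\|\le2^{-m}\|f\|$ and $|y|\le1$. Then it makes at least $\frac12J^{m/4}-21$ queries in the worst case.*

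*Proof.* Put $A=2^{19}$ and $K=mA^{2J}\le k-1$. For $v\in\{1,\dots,J\}^m$, define
$$\sigma_j=A^{-2v_j},\qquad \ell_v(x)=\sum_{j=1}^m\frac{x_j}{\sigma_j},\qquad p_v(x)=\Big(1-\frac{\ell_v(x)}K\Big)^K .$$
On the cube, $0\le\ell_v\le K$, so $0\le p_v\le e^{-\ell_v}\le1$. If $x_j\le\sigma_j$ for all $j\le m$, then $\ell_v\le m\le K/2$ and $p_v\ge e^{-2m}$. Hence
$$\|p_v\|^2\ge e^{-4m}\prod_j\sigma_j .\tag{4.1}$$

*The instances.* Say that coordinate $j$ *matches* if $\sigma_j/A<x_j\le A\sigma_j$. Let $H_v$ be the set of points at which at least $m/2$ of the first $m$ coordinates match. A standard exponential variable falls outside $(1/A,A]$ with probability at most $2/A$. Since $p_v^2\le e^{-\ell_v}$, a union bound over subsets of coordinates gives
$$\int_{H_v^c}p_v^2\le2^m(2/A)^{m/2}\prod_j\sigma_j=256^{-m}\prod_j\sigma_j<4^{-m}\|p_v\|^2 .\tag{4.2}$$

Let $y_v=p_v1_{H_v}$. Define $f_v$ by replacing $\ell_v$ in $p_v$ with $(e^{\mathrm i\tau\ell_v}-1)/(\mathrm i\tau)$. This is a sum of $K+1$ exponentials. As $\tau\to0$, its frequencies tend to zero and it converges uniformly to $p_v$. Inequality (4.2) is strict, so for small $\tau$,
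$$f_v\in\mathcal F(k,F),\qquad\|y_v-f_v\|\le2^{-m}\|f_v\| .$$

*The queries reveal little.* Choose $v$ uniformly. The $J$ possible matching intervals of a coordinate are disjoint. Thus, for every fixed $x$,
$$\Pr_v[x\in H_v]\le2^mJ^{-m/2}\le J^{-m/4}.\tag{4.3}$$
Fix the random choices of an algorithm that makes at most $Q$ queries. Run it with every answer equal to zero, and let $h_0$ be its output. By (4.3), its run on $y_v$ is identical to this run except with probability $QJ^{-m/4}$.

*A fixed output rarely succeeds.* Suppose that $\|h_0-f_v\|\le\|f_v\|/2$. Then $0<\|h_0\|\le\frac32\|f_v\|$. Since $y_v$ vanishes outside $H_v$, we have $\|f_v1_{H_v}\|\ge\frac{\sqrt3}2\|f_v\|$. It follows that
$$\|h_01_{H_v}\|\ge\tfrac13\|f_v\|\ge\tfrac29\|h_0\| .$$
However, (4.3) gives $\mathbb E_v\|h_01_{H_v}\|^2\le J^{-m/4}\|h_0\|^2$. By Markov's inequality, $h_0$ succeeds with probability at most $21J^{-m/4}$. Averaging over the random choices of the algorithm gives $1/2\le(Q+21)J^{-m/4}$. ∎

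**Corollary 4.2 (Optimality).** *Fix a constant $C\ge1$.*

1. *For all $F>0$ and all $k,d$ with $\min\{k,d\}$ sufficiently large, achieving (1.1) with $\delta=1/4$ and probability $1/2$ requires $e^{\Omega(\gamma)}$ queries.*
2. *For $|y|\le1$, achieving $\|h-f\|\le C\|g\|+\varepsilon$ with probability $1/2$ requires $\varepsilon^{-\Omega(1)}$ queries as $\varepsilon\to0$, already for some $k,d=O(\log(1/\varepsilon))$.*

*Proof.* If $k>2^{608}d$, take $m=d$ and $J=\lfloor\frac1{38}\log_2\frac{k-1}d\rfloor$. Otherwise, take $J=16$ and $m=\lfloor(k-1)/2^{608}\rfloor$. In both cases $m\ln J=\Omega(\gamma)$, and $C2^{-m}\le1/4$ once $\min\{k,d\}$ is large. The first claim follows from Theorem 4.1.

For the second claim, take $J=16$, $d=m$ and $k=K+1$. By (4.1), the hard instances satisfy $\|f_v\|\ge e^{-C_3m}$ for small $\tau$. Choose the largest $m$ with $\varepsilon\le e^{-C_3m}/4$. On these instances, the additive guarantee implies $\|h-f_v\|\le\|f_v\|/2$. The proof above then gives a lower bound of $2^{m-1}-21$ queries. ∎

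## 5. Discussions

### 5.1 Role of boundedness

In one variable, (2.3) bounds the peak of a signal by $O(k)$ times its norm. Normalizing by the peak or by the energy therefore changes the problem only polynomially. In high dimension the ratio can be exponential, and our results show that the two normalizations lead to different complexities. The second part of Corollary 4.2 also shows that polynomial dependence on $k$ and $d$ cannot be combined with polylogarithmic dependence on the precision. Theorems 3.2 and 3.3 each achieve one of the two.

### 5.2 Confidence

The distance between two outputs can be computed exactly by contracting their matrices. We may therefore run the algorithm $O(\log(1/p))$ times and return the output whose median distance to all the outputs is smallest. By the usual median argument, this reduces the failure probability to $p$ and at most triples the bound on $\|h-f\|$.

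### 5.3 Form of the output

Our learner is improper. The univariate algorithms of [6, 23] return a sum of polynomially many sinusoids, whereas ours returns a product of matrices indexed by binary digits. We do not know whether a short sum of sinusoids can be found at a comparable cost in high dimension. The lower bounds hold for every form of output.

## 6. Conclusions

We have shown that sparse sums of sinusoids can be learned from adversarially corrupted queries in every dimension, with no frequency gap. With bounded labels, the cost is polynomial in the sparsity, the dimension and the inverse accuracy, and polylogarithmic in the bandwidth. With relative error, the problem has an intrinsic factor
$$\exp\Big(\Theta\big(\min\{k,d\}\,\ln\ln(16+k/d)\big)\Big).$$
The analysis is in exact arithmetic, and we have not optimized the polynomial factors or the constants in the exponent. Sharpening these, and producing a Fourier-sparse output, remain open.

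## Appendix A. Proof of Lemma 2.1

Let $E\subset L^2[0,1]$ be the span of the exponentials in $u$. Differentiation $\partial$ maps $E$ to itself, and its eigenvalues are imaginary, with modulus at most $2\pi F$. Choose an orthonormal basis $(u_j)$ in which $\partial=Z+Y$, with $Z$ diagonal and $Y$ strictly upper triangular. For $i<j$, integration by parts gives
$$Y_{ij}=(\partial+\partial^*)_{ij}=u_j(1)\overline{u_i(1)}-u_j(0)\overline{u_i(0)} .$$
Hence $|Y_{ij}|\le b_ib_j$, where $b_j^2=|u_j(0)|^2+|u_j(1)|^2$. By (2.3),
$$\kappa:=\sum_jb_j^2=\Lambda(0)+\Lambda(1)\le2C_0k^2 .$$

Let $|Y|$ be the matrix of absolute values of the entries of $Y$. Summing over increasing paths of indices, we obtain for $m\ge1$
$$(|Y|^m)_{ij}\le b_ib_j\sum_{l_1<\dots<l_{m-1}}b_{l_1}^2\cdots b_{l_{m-1}}^2\le b_ib_j\,\frac{\kappa^{m-1}}{(m-1)!}.$$
Thus $|Y|^m$ has operator norm at most $\kappa^m/(m-1)!$. The case $m=1$ gives $\|\partial\|\le2\pi F+\kappa$, which is the first claim.

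Translation by $\tau$ acts on $E$ as
$$e^{\tau\partial}=\lim_{L\to\infty}\big(e^{\tau Z/L}e^{\tau Y/L}\big)^L .$$
The diagonal entries of $e^{\tau Z/L}$ have modulus one. Hence $e^{\tau\partial}$ is dominated entrywise by $e^{|\tau||Y|}$, and
$$\|e^{\tau\partial}\|\le1+\sum_{m\ge1}\frac{(\kappa|\tau|)^m}{m!\,(m-1)!}\le\sum_{m\ge0}\frac{(2\kappa|\tau|)^m}{(m!)^2}\le e^{2\sqrt{2\kappa|\tau|}}\le e^{4k\sqrt{C_0|\tau|}} .\qquad∎$$

## Appendix B. Proof of Proposition 2.2

Let $E$ be the given span, and let $u\in E$ have $\|u\|=1$. The restriction of $u$ to any line is a univariate sum of at most $k$ exponentials with real frequencies.

**The case $k\le d$.** We use two published results.

- *Turán–Nazarov inequality* [19]. There is an absolute constant $C_4\ge1$ with the following property. For any such univariate sum $v$, any interval $I$, and any $S\subseteq I$ of positive measure,
$$\sup_I|v|\le(C_4|I|/|S|)^{k-1}\sup_S|v| .$$
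- *Geometric Kannan–Lovász–Simonovits lemma* [20]. Let $S$ be a closed subset of $[0,1]^d$, and let $\lambda>1$. Let $S_\lambda$ consist of the points $x\in S$ such that $|S\cap I|\ge(1-1/\lambda)|I|$ for every segment $I$ in the cube that contains $x$. Then $\operatorname{vol}(S_\lambda)\le\operatorname{vol}(S)^\lambda$.

We combine them as in [20]. The set $S=\{|u|\ge e^{4k}\}$ has volume at most $e^{-8k}$. Suppose that $|u(x)|>(C_4e^4\lambda)^k$. By the first result, no segment through $x$ can have more than a $1/\lambda$ fraction outside $S$. Hence $x\in S_\lambda$.

By the second result, the variable $X=|u|^{1/k}/(C_4e^4)$ satisfies $\Pr[X>\lambda]\le e^{-8k\lambda}$ for $\lambda>1$. Therefore
$$\mathbb EX^{4k}\le1+\int_1^\infty4k\lambda^{4k-1}e^{-8k\lambda}\,d\lambda\le2,\qquad\text{so}\qquad\int|u|^4\le2(C_4e^4)^{4k}.$$
Applying this to an orthonormal basis of $E$ gives $\int\Lambda^2\le2k^2(C_4e^4)^{4k}\le C_1^k$. It follows that
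$$\int_{\{\Lambda>T\}}\Lambda\le C_1^k/T=\zeta .$$

**The case $k>d$.** We prove two pointwise bounds on $\Lambda$ and interpolate between them.

The first uses an averaging argument known in one variable [12]. Let $s$ be an interior point, and put $t_j=\min\{s_j,1-s_j\}$ and $B=\prod_j[0,t_j]$. The leverage function of $E$ on $B$ has mean at most $k$, so it is at most $k$ at some $z\in B$. Apply this to $u(\cdot+s-z)\in E$. Since $s-z+B$ lies in the cube, we obtain $|u(s)|^2\le k/\operatorname{vol}(B)$. Thus
$$\Lambda(s)\le k\prod_jt_j^{-1}.\tag{B.1}$$

For the second bound, let $\sigma=(d/(2k))^2\le1/4$. For a point $z$ of the cube, put $v_z(t)=u(s+t(z-s))$. Rescale $[\sigma,1]$ to $[0,1]$, translate by Lemma 2.1, and apply (2.3). Since $k\sqrt\sigma=d/2$, this gives
$$|u(s)|^2=|v_z(0)|^2\le C_0k^2e^{O(d)}\,\frac1{1-\sigma}\int_\sigma^1|v_z(t)|^2\,dt .$$
For uniform $z$, the point $s+t(z-s)$ is uniform on a subcube of volume $t^d$. Hence $\mathbb E_z|v_z(t)|^2\le t^{-d}\le\sigma^{-d}$. Averaging over $z$, and using $k^2\le4^d(k/d)^{2d}$, yields
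$$\Lambda(s)\le C_0k^2e^{O(d)}(2k/d)^{2d}\le(ek/d)^{C_5d}.\tag{B.2}$$

Raise (B.1) to the power $1-\rho$ and (B.2) to the power $\rho$, and multiply. Since $(ek/d)^\rho=e$,
$$\Lambda(s)\le k\,e^{C_5d}\prod_jt_j^{\rho-1}\le k\,(2e^{C_5}/\rho)^d\,\nu(s).$$
For $C_1\ge2e^{C_5}$, this gives $\Lambda\le T\nu$ almost everywhere. Finally, each factor of $\nu$ integrates to one. ∎

## Appendix C. Proof of Lemma 2.3

We use the matrix Chernoff inequality [24]. Let $\Gamma$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, and let $\mu=\lambda_{\min}(\mathbb E\Gamma)$. Then
$$\Pr[\lambda_{\min}(\Gamma)\le\mu/2]\le De^{-\mu/(8R)} .$$
In our case, $R=T/M$ and $\mu\ge1-\zeta\ge1/2$. This proves the claim on stability.

Put $z=u-Pu$. For a stable sample, the coefficient vector of $\mathcal Lu-Pu$ is $\Gamma^{-1}S(z)$, so
$$\|\mathcal Lu-Pu\|^2\le16\|S(z)\|^2 .$$
Since $z$ is orthogonal to every $\phi_c$, we have $\mathbb ES(z)_c=-\int_{\Omega^c}\overline{\phi_c}\,z$. The Cauchy–Schwarz inequality gives $\|\mathbb ES(z)\|^2\le\zeta\|z\|^2$. The variance of $S(z)$ is at most
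$$\frac1M\int_{\Omega\cap\{\nu>0\}}\frac{\Lambda(x)}{\nu(x)}\,\|z(x)\|^2\,dx\le\frac TM\|z\|^2 .$$
Adding the squared mean and the variance proves the lemma. ∎
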